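# Trading Rounds of Feedback for Misspecification in Nearly Linear Monotone Pricing Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many rounds of feedback are needed to solve a decision-dependent pricing game when a linear demand model is only approximately correct. There are $n$ providers with prices in $[-1,1]$, each minimizing negative revenue plus a quadratic term of weight $\lambda$. Demand is uniformly within Wasserstein distance $\eta$ of an unknown location family whose game is monotone and $L$-Lipschitz. With pooled feedback from $R$ rounds of $Q\ge C_0n^2$ price profiles each, the optimal worst-case Nash gap, averaged over players, has order
$$\min\Big\{\frac LR,\ \eta\sqrt{\frac{n}{R^3\log Q}}\Big\}$$
whenever this quantity exceeds a constant multiple of $\max\{\eta,\lambda\}$. The lower bound holds even if the true game is monotone and mean demands are observed exactly. In particular, for unrestricted $L$ and $\lambda\le\eta$, every learn-then-optimize method amplifies $\eta$ by order $\sqrt{n/\log Q}$ once this factor is large, and $\Theta(1+(n/\log Q)^{1/3})$ rounds are necessary and sufficient to remove the amplification. Given at least order $\log n$ rounds, the upper bound extends to every individual player up to logarithmic factors.

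## I. INTRODUCTION

In a decision-dependent game, the data in each player's cost react to the decisions of all players [2], [4]. The reaction is usually unknown and must be learned by deploying decisions. Each round of deployment is slow, since prices have to be posted and customers have to respond before the next experiment can be designed.

Wood, Zamzam, and Dall'Anese [1] propose to use a single round. The players deploy a batch of decisions, fit a parametric distributional map, and solve the fitted game offline. Their example is a market of electric vehicle (EV) charging providers with linear demand. We study the service-profit part of that market, with prices in $\mathcal X=[-1,1]^n$. Provider $i$ minimizes
$$F_i(x)=\mathbb E_{z_i\sim D_i(x)}\Big[\frac\lambda2x_i^2-x_iz_i\Big],\tag{1}$$
where $z_i$ is its demand, $D_i$ is an unknown distributional map, and $\lambda\ge0$ is known.

The guarantee in [1] bounds the error in the costs by a statistical term plus a misspecification term. The latter is measured at the minimizer of the population risk, so it depends on the loss and on the sampling distribution. One would prefer a guarantee in terms of the error $\eta$ of the *best* tractable model in the class, because the equilibrium of that model is a $2\eta$-Nash equilibrium of the true game.

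We show that no one-round method with subexponentially many deployments has such a guarantee. We then determine how much each further round helps. The answer is governed by
$$\mathcal E=\mathcal E(R,Q):=\min\Big\{\frac LR,\ \eta\sqrt{\frac n{R^3\log Q}}\Big\},\tag{2}$$
where $R$ is the number of rounds, $Q$ is the number of price profiles per round, and $L$ bounds the Lipschitz constant of the model's gradient map. The first term is the rate of the model-free extragradient method. The second describes what a misspecified model adds.

### A. RELATED WORK

*Decision-dependent data.* Two-stage methods were developed for one agent in [3], [5] and for games in [1]. Adaptive learning of well-specified location families is treated in [4]. Zhang, Hou, and Zhang [6] bound the gap between plug-in and true equilibria, again through misspecification at the population fit. Model error in network games is studied in [7], and the fitting of monotone surrogates in [8]. We know of no earlier matching bounds relating misspecification to the number of rounds in a game.

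*Misspecified linear models.* For a single decision maker with $d$ features, a uniform error $\eta$ can cause suboptimality of order $\eta\sqrt{d/\log Q}$ after $Q$ queries [9], [10]. Our one-round factor has the same origin. In those works, however, the factor persists under fully adaptive queries. Here it decays like $R^{-3/2}$.

*Lower bounds for parallel methods.* Hiding one random direction per round is due to Nemirovski [11], who obtained a cube-root lower bound for nonsmooth convex minimization over the cube; see also [12]. Bilinear chains are standard hard instances [13], and flattening a function near zero to prevent leakage appears in [14]. Batched lower bounds for exactly affine monotone operators appear in [15]. Such bounds cannot reach our regime, because $n+1$ exact evaluations identify an affine map. Our construction flattens a skew-symmetric chain while keeping it monotone and uniformly close to affine.

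*Games and variational inequalities.* Our algorithm builds on the extragradient and mirror-prox methods [16], [17] and on Broyden's update [18]. Jiang and Mokhtari [19] combine extragradient steps with online learning of the Jacobian. The closest algorithm is the "smooth-until-proven-guilty" method of Karmarkar, O'Carroll, and Sidford [20]. It solves composite bilinear games on Euclidean balls with $O(\|A\|_F^{2/3}\epsilon^{-2/3})$ exact products with $A$ and $A^\top$. We borrow their balance between progress steps and model updates, which produces the exponent $3/2$ in the upper bound. In our setting no Frobenius bound is assumed, products with $A^\top$ are unavailable, and every coordinate of every response is biased. We also use a theorem on random polytopes [21], [22] and an $\ell_1$ variant of recursive regularization [23].

### B. CONTRIBUTIONS

Our results concern markets of the form (1) that are $\eta$-close to a monotone, $L$-Lipschitz linear model.

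(i) If $Q\ge n$ and $\mathcal E\ge10^4\max\{\eta,\lambda\}$, every randomized procedure has mean Nash gap $\Omega(\mathcal E)$ on some market. Its output is also a constant fraction of $\operatorname{diam}(\mathcal X)$ away from every equilibrium. In that market, both the true game and the model are $\lambda$-strongly monotone.

(ii) If $Q\ge C_0n^2$, a centralized procedure that knows $\eta$ and $L$ attains mean gap $O(\eta+\mathcal E)$ from $\eta$-accurate demand estimates. After the first round it deploys one profile per round.

(iii) Under the same conditions, and with at least order $\log n$ rounds, every player's gap can be made $O(\eta\log n+\mathcal E\log^2n)$.

(iv) For $Q\ge C_0n^2$ and every target $\epsilon\ge\max\{C_1\eta,\lambda\}$, we determine the number of rounds needed for mean gap $\epsilon$, up to absolute constants.

### C. ORGANIZATION

Section II defines the market and the feedback model. Section III gives the lower bound and Section IV the matching algorithm. Section V returns to EV charging, and Section VI concludes. All proofs are in the Appendix.

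## II. Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\mathbb B_p$ for the unit $\ell_p$ ball, and $\mathbf e_i$ for a coordinate vector. The largest $\ell_1$ norm of a row of $E$ is $\|E\|_{\rm row}$, so $\|Ex\|_\infty\le\|E\|_{\rm row}\|x\|_\infty$. The soft threshold $\mathcal S_\tau$ acts coordinatewise by $t\mapsto\operatorname{sign}(t)(|t|-\tau)_+$.

Throughout, $n\ge2$, $\eta>0$, and $L\in(0,\infty]$. The symbols $C,C_0,C_1,K,K_0$ denote absolute constants that are at least one.

### A. Probability measures

Let $W_1$ be the Wasserstein-1 distance on $\mathbb R$. The means of two laws differ by at most their $W_1$ distance, with equality when one law is a translate of the other. We denote the mean of $D_i(x)$ by $\mu_i(x)$, so that $F_i(x)=\frac\lambda2x_i^2-x_i\mu_i(x)$.

Fix centered random variables $\xi_i$. For $\beta_i=(a_i,b_i)\in\mathbb R\times\mathbb R^n$, the location family $D_{\beta_i}(x)$ is the law of $\xi_i+a_i+\langle b_i,x\rangle$.

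### B. Games

The Nash gap of player $i$ and the mean Nash gap are
$$\operatorname{gap}_i(x)=F_i(x)-\inf_{|y_i|\le1}F_i(y_i,x_{-i}),\qquad\overline{\operatorname{gap}}(x)=\frac1n\sum_{i=1}^n\operatorname{gap}_i(x).$$
Both refer to the true game. A map $G$ is $\alpha$-strongly monotone if $\langle G(x)-G(y),x-y\rangle\ge\alpha\|x-y\|^2$ for all $x,y$. We allow $\alpha=0$, which means monotone. A matrix is monotone if the linear map it defines is monotone.

Replacing $D_i$ by $D_{\beta_i}$ in (1) gives model costs $F_{\beta_i}$. If $B$ has rows $b_i$, their gradient map is
$$G(x)=\big(\partial_iF_{\beta_i}(x)\big)_{i\le n}=Ax-a,\qquad A=\lambda I-B-\operatorname{diag}(b_{11},\dots,b_{nn}).$$

**Definition 1 (Nearly Linear Market).** The maps $(D_i)$ belong to $\mathcal M(\eta,L)$ if there are parameters $(\beta_i)$ such that:

(a) $W_1(D_i(x),D_{\beta_i}(x))\le\eta$ for all $i$ and all $x\in\mathcal X$;

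(b) $A$ is monotone and $\|A\|\le L$. □

In what follows, $G$, $A$, and $a$ refer to one such unknown model. Condition (a) gives $|F_i-F_{\beta_i}|\le\eta$ on $\mathcal X$, so true gaps and model gaps differ by at most $2\eta$. Since $A_{ii}\ge0$, the cost $F_{\beta_i}$ is convex in $x_i$. Therefore
$$\operatorname{gap}_i(x)\le2\eta+\max_{|y_i|\le1}G_i(x)(x_i-y_i).\tag{3}$$

### C. Feedback in Rounds

**Definition 2 (Procedure).** An $(R,Q)$-procedure knows $\lambda$, $\eta$, and $L$. In each of $R$ rounds it deploys at most $Q$ profiles in $\mathcal X$, chosen from its random seed and all feedback from earlier rounds. It then outputs $\hat x\in\mathcal X$. □

Feedback is pooled across players, so lower bounds also cover distributed methods. We consider two kinds of feedback at a deployed profile $x$.

- *Exact feedback* consists of $\mu(x)$ and any number of demand samples. The lower bound allows this.
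- *Accurate feedback* is an arbitrary vector $\hat z(x)$ with $\|\hat z(x)-\mu(x)\|_\infty\le\eta$. The upper bound needs only this.

If the centered demands are sub-exponential with modulus $\theta$, averaging $O((1+\theta^2/\eta^2)\log(nQR/\delta_0))$ independent samples per profile gives accurate feedback throughout with probability $1-\delta_0$. This follows from Bernstein's inequality [24] and a union bound, and it uses no extra rounds.

## III. Limits of Learning from Feedback

We arrange the providers in layers, each with a hidden sign pattern. An equilibrium must align with the pattern of every even layer. The misspecification ensures that a round of feedback reveals only one new pattern.

### A. A Monotone Map with a Blind Spot

Neighboring layers interact through the rotation $u=(u_1,u_2)\mapsto u^\perp=(u_2,-u_1)$. To hide this interaction, we switch it off near the origin. A cutoff alone destroys monotonicity, but a small radial term restores it.

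**Lemma 1 (Hidden Rotation).** For every $\delta>0$ there is a monotone, $7$-Lipschitz map $\Psi:\mathbb R^2\to\mathbb R^2$ such that $\Psi(u)=0$ for $\|u\|\le\delta$, and $\|\Psi(u)-u^\perp\|\le8\delta$ for all $u$. □

### B. The Layered Market

For the rest of this section assume
$$Q\ge n,\qquad\max\{\eta,\lambda\}\le10^{-4}\mathcal E,\tag{4}$$
and set
$$k=\Big\lfloor\frac n{2R}\Big\rfloor,\qquad\delta=\sqrt{\frac{40\log Q}k},\qquad w=\frac{R\mathcal E}{210}.$$
Condition (4) implies $n\ge10^8R^3\log Q$. Hence
$$k\ge\frac n{4R},\qquad\frac8k\le\delta\le13\sqrt{\frac{R\log Q}n}\le\frac12.\tag{5}$$

Choose disjoint layers $I_1,\dots,I_{2R}$ of $k$ players each. Players outside the layers have mean demand zero, both in truth and in the model. Given $s\in\{-1,1\}^n$, define the alignments
$$c_t(x)=\frac1k\sum_{i\in I_t}s_ix_i,\qquad t=1,\dots,2R.$$
With the conventions $c_0=1$ and $c_{2R+1}=0$, let
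$$q_t(c)=w(c_{t+1}-c_{t-1}).$$
The linear model assigns mean demand $-s_iq_t(c(x))$ to player $i\in I_t$.

Let $\iota_t$ embed $\mathbb R^2$ into coordinates $(t,t+1)$ of $\mathbb R^{2R}$, and define
$$\tilde q(c)=w\Big(-\mathbf e_1+\sum_{t=1}^{2R-1}\iota_t\Psi(c_t,c_{t+1})\Big).\tag{6}$$
Replacing $\Psi(u)$ by $u^\perp$ in (6) gives $q$. In the true market, $D_i(x)$ is the law of $\xi_i+\mu_i(x)$, where
$$\mu_i(x)=-s_i\int_0^1\tilde q_t\big(c(\vartheta x_i,x_{-i})\big)\,d\vartheta,\qquad i\in I_t.\tag{7}$$
All demand noise is drawn independently of $s$ and of the deployed profiles.

**Lemma 2 (Admissibility).** For every $s$, the market (7) belongs to $\mathcal M(\eta,L)$. The gradient maps of the true game and of the model are both $\lambda$-strongly monotone and $L$-Lipschitz. □

**Lemma 3 (Alignment).** For every $s$, every $x\in\mathcal X$, and every $j\in\{2,4,\dots,2R\}$,
$$\overline{\operatorname{gap}}(x)\ge\frac{\mathcal E}{840}\Big(|1-c_j(x)|-\frac14\Big).$$ □

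**Lemma 4 (One Layer per Round).** Let $s$ be uniformly random. With probability at least $1-1/Q$, the output of any given $(R,Q)$-procedure with exact feedback satisfies $|c_t(\hat x)|\le1/4$ for all $R<t\le2R$. □

These lemmas give the lower bound.

**Theorem 1 (Lower Bound).** Suppose that (4) holds. For every $(R,Q)$-procedure with exact feedback, there is a market in $\mathcal M(\eta,L)$ such that, with probability at least $1-1/Q$,
$$\overline{\operatorname{gap}}(\hat x)\ge\frac{\mathcal E(R,Q)}{1680}\qquad\text{and}\qquad\|\hat x-x^*\|\ge\frac{\operatorname{diam}(\mathcal X)}{12}$$
for every Nash equilibrium $x^*$. The true game in this market is $\lambda$-strongly monotone, has an $L$-Lipschitz gradient map, and has an equilibrium. □

The exponent $3/2$ has two sources. A layer of about $n/R$ players can hide a coupling of size $\eta\sqrt{n/(R\log Q)}$ within the misspecification. The resulting gap is borne by about a $1/R$ fraction of the players.

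## IV. Solving Misspecified Monotone Games

We now consider an arbitrary market in $\mathcal M(\eta,L)$ with accurate feedback. Its true costs need not be convex or continuous.

### A. Parameter Estimation in the First Round

The first batch uses the following result of Litvak, Pajor, Rudelson, and Tomczak-Jaegermann [21]. It is the Rademacher case of [22, Theorem 1.2], which shows that random sign vectors work with high probability.

**Theorem 2 (Sign Polytopes, [21]).** There is an absolute constant $K_0$ such that, for every $N\ge K_0n$, some $\omega^1,\dots,\omega^N\in\{-1,1\}^n$ satisfy
$$\mathbb B_\infty\cap\sqrt{\log(eN/n)}\,\mathbb B_2\subseteq K_0\operatorname{conv}\{\pm\omega^1,\dots,\pm\omega^N\}.$$ □

Put $K=\sqrt2K_0$ and $C_0=20K_0$, and define
$$\nu=4\eta,\qquad\rho=2K\nu,\qquad\tau=2\nu+4\rho,\qquad\Phi=\rho\sqrt{n/\log Q}.$$

**Lemma 5 (Initial Fit).** Let $Q\ge C_0n^2$. After one round:

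(a) feedback at any profile $x$, deployed in that round or later, yields a vector $g(x)$ with $\|g(x)-G(x)\|_\infty\le\nu$;

(b) the procedure knows $g(0)$ and a monotone matrix $M_0$ with $\|M_0\|\le L$ and
$$M_0=A+E^\circ+U,$$
where $\|E^\circ\|_{\rm row}\le\rho$ and every row of $U$ has Euclidean norm at most $\rho/\sqrt{\log Q}$. In particular, $\|U\|_F\le\Phi$. □

The part $E^\circ$ changes predictions by only $O(\eta)$. The part $U$ is responsible for the amplification, and later rounds correct it where necessary.

### B. Extragradient Method with Model Correction

Consider the closed convex set
$$\mathcal K=\{M+E:\ M\text{ monotone},\ \|E\|_{\rm row}\le\rho\}.$$
For a step size $\gamma$ and a convex function $h$, write
$$\operatorname{prox}(b)=\arg\min_{y\in\mathcal X}\Big\{\gamma h(y)+\tfrac12\|y-b\|^2\Big\}.$$

---

**Algorithm 1: Extragradient with Model Correction**

**Input:** integers $J,T\ge1$, a step size $\gamma>0$, and $P\in\mathcal K$.

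Set $\sigma=1/(\gamma T)+\tau+\nu$, $u_0=0$, and $h_0=0$.

For each stage $j=1,\dots,J$, set $v=u_{j-1}$ and $h=h_{j-1}$. Repeat the following attempt until $T$ points have been accepted.

1. Write $P=M+E$ as in the definition of $\mathcal K$, taking $E=0$ if $P$ is monotone. Deploy $v$ and define $H(y)=g(v)+M(y-v)$.
2. Solve $x=\operatorname{prox}(v-\gamma H(x))$ and deploy $x$. Set $\Delta=x-v$ and $p=\mathcal S_\tau(g(x)-H(x))$.
3. If $\gamma\|p\|\le\|\Delta\|$, accept $x$ and replace $v$ by $\operatorname{prox}(v-\gamma(H(x)+p))$.
4. Otherwise, reject $x$ and replace $P$ by the Frobenius projection of $P+p\Delta^\top/\|\Delta\|^2$ onto $\mathcal K$.

At the end of stage $j$, let $u_j$ be the average of its accepted points, and set $h_j(y)=h_{j-1}(y)+6\sigma\|y-u_j\|_1$.

**Output:** $u_J$.

---

Each attempt takes two rounds. The equation in step 2 is a strongly monotone affine variational inequality with a known convex term. It has a unique solution and requires no feedback. Since we count rounds, we treat all offline subproblems as solved exactly.

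The threshold discards every discrepancy that misspecification could explain. A large remaining discrepancy therefore certifies an error in the matrix.

**Lemma 6 (Progress).** The following statements hold.

(a) If initially $P=M_0$, at most $\gamma^2\Phi^2$ attempts are rejected in the entire run. If initially $P=0$ and $\gamma=1/L$, none is rejected.

(b) Let $x^1,\dots,x^T$ be the accepted points of stage $j$, and let $d_j=\frac1T\sum_t\|x^t-u_{j-1}\|_1$. For all $y\in\mathcal X$,
$$\frac1T\sum_{t=1}^T\Big[\langle G(x^t),x^t-y\rangle+h_{j-1}(x^t)-h_{j-1}(y)\Big]\le\sigma\big(\|y-u_{j-1}\|_1+d_j\big).\tag{8}$$ □

One stage controls the mean gap. In further stages, the $\ell_1$ penalties halve $d_j$ each time, which eventually controls every player's gap.

**Theorem 3 (Upper Bound).** Let $Q\ge C_0n^2$ and $\lambda\ge0$, and suppose that feedback is accurate.

(a) For every $R\ge1$, there is a deterministic $(R,Q)$-procedure such that, on every market in $\mathcal M(\eta,L)$,
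$$\overline{\operatorname{gap}}(\hat x)\le C\big(\eta+\mathcal E(R,Q)\big).$$

(b) Let $J=1+\lceil\log_2n\rceil$. For every $R\ge4J+1$, there is a deterministic $(R,Q)$-procedure such that, on every such market,
$$\max_i\operatorname{gap}_i(\hat x)\le C\big(J\eta+J^2\mathcal E(R,Q)\big).$$

Both procedures deploy at most one profile in each round after the first. □

**Corollary 1 (Round Complexity).** Let $Q\ge C_0n^2$ and $\epsilon\ge\max\{C_1\eta,\lambda\}$. With either kind of feedback, the least number of rounds that guarantees $\overline{\operatorname{gap}}(\hat x)\le\epsilon$ with probability at least $2/3$ on every market in $\mathcal M(\eta,L)$ is
$$\Theta\left(1+\min\left\{\frac L\epsilon,\ \Big(\frac{\eta^2n}{\epsilon^2\log Q}\Big)^{1/3}\right\}\right),$$
with absolute implied constants. □

## V. Consequences for Electric Vehicle Charging

The method of [1] with $m$ samples is a $(1,Q)$-procedure with $Q=\max\{m,n\}$. Take $L=\infty$ and $\lambda\le\eta$. If $n\ge10^8\log Q$, Theorem 1 gives a market on which its mean gap is, with probability at least $1-1/Q$, at least
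$$\frac\eta{1680}\sqrt{\frac n{\log Q}}.$$
This holds for every choice of sampling distribution, risk function, hypothesis class, and solver. A one-round guarantee of $O(\eta)$ requires $\exp(\Omega(n))$ deployments. The Bounded Approximation theorem of [1] therefore cannot be strengthened by replacing the error of the risk minimizer with $O(\eta)$ while keeping a statistical term of the form $\operatorname{poly}(n)\sqrt{\log m/m}$.

For $\lambda\le\eta$, unrestricted $L$, and polynomial batches with $Q\ge C_0n^2$, the requirements are as follows.

| Model and feedback | Target | Rounds |
|---|---|---|
| Exactly linear, exact means | Exact equilibrium | $1$ |
| Misspecification $\eta>0$ | Mean gap $C_1\eta$ | $\Theta((n/\log n)^{1/3})$ |
| Misspecification $\eta>0$ | Every gap $O(\eta\log n)$ | $n^{1/3}$, up to logarithmic factors |

The second row is unchanged for $L=1$ and $\eta=n^{-1/3}$, so it does not depend on large price sensitivities. Nor does a fixed modulus of strong monotonicity remove the obstruction when $L$ is unrestricted. For fixed $\lambda,\eta>0$, condition (4) holds for all $R$ up to a multiple of $(n/\log Q)^{1/3}$, where the multiple depends on $\eta/\lambda$.

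These are worst-case statements for large markets, and the constants have not been optimized. For $\lambda>0$, the hard markets satisfy the strong monotonicity and Lipschitz assumption used for gradient play in [1]. They do not satisfy the stronger sufficient condition $\|B\|_F<\lambda/2$ invoked in the simulations there. They also have cross-price effects of both signs.

## VI. CONCLUSIONS

For nearly linear monotone pricing games, we determined the trade-off between misspecification, batch size, and rounds of feedback. The bounds on the mean Nash gap match up to absolute constants for $Q\ge C_0n^2$ and targets above $\max\{C_1\eta,\lambda\}$. One large experiment followed by single deployments attains the optimal order. It remains open whether the logarithmic factors in the per-player bound are necessary, whether the same rate is attainable without a coordinator, and what the rate is for markets of pure substitutes.

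## APPENDIX

### A. Proof of Lemma 1

For $r\ge0$, let
$$\chi(r)=\min\{1,(r/\delta-2)_+\},\qquad\psi(r)=3\min\{2\delta,(r-\delta)_+\}.$$
Set $\Psi(0)=0$ and, for $r=\|u\|>0$,
$$\Psi(u)=\chi(r)u^\perp+\psi(r)u/r.$$
This map is continuous and vanishes for $r\le\delta$.

We have $(1-\chi(r))r\le2\delta$. This is immediate outside $[2\delta,3\delta]$, and on that interval it follows from $t(3-t)\le2$ for $t\in[2,3]$. Since $\psi\le6\delta$, we obtain $\|\Psi(u)-u^\perp\|\le8\delta$.

Away from the circles $r=\delta,2\delta,3\delta$, the Jacobian in the orthonormal basis $(u/r,u^\perp/r)$ and its symmetric part are
$$\begin{pmatrix}\psi'&-\chi\\\chi+r\chi'&\psi/r\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}\psi'&r\chi'/2\\r\chi'/2&\psi/r\end{pmatrix}.$$
Outside the annulus $2\delta<r<3\delta$, the symmetric part is diagonal and nonnegative. Inside it, $\psi'=3$, $\psi/r\ge3/2$, and $0\le r\chi'/2\le3/2$, so the symmetric part is positive definite.

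The Jacobian is the sum of a diagonal matrix of norm at most $3$, a rotation scaled by $\chi\le1$, and a single entry $r\chi'\le3$. Its norm is thus at most $7$. A segment meets the three circles in finitely many points, so integration along segments gives monotonicity and the Lipschitz bound. □

### B. Proof of Lemma 2

In the model, $B_{ij}=\mp ws_is_j/k$ for $i\in I_t$ and $j\in I_{t\pm1}$, and all other entries vanish. Thus $B$ is skew-symmetric, with absolute row and column sums at most $2w$. It follows that $A=\lambda I-B$ is $\lambda$-strongly monotone and $\|A\|\le\lambda+2w$.

Each coordinate of (6) involves at most two copies of $\Psi$, so $\|\tilde q-q\|_\infty\le16w\delta$. For $i\in I_t$, the value $q_t(c(x))$ does not depend on $x_i$. By (7), (5), and (2),
$$|\mu_i(x)+s_iq_t(c(x))|\le16w\delta\le\frac{208}{210}\,\mathcal E\sqrt{\frac{R^3\log Q}n}\le\eta.$$
The true and model demand laws are translates, so their $W_1$ distance is at most $\eta$.

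A change of variables in (7) gives
$$F_i(x)=\frac\lambda2x_i^2+s_i\int_0^{x_i}\tilde q_t(c(u,x_{-i}))\,du.$$
The true gradient map is therefore $\tilde G_i(x)=\lambda x_i+s_i\tilde q_t(c(x))$ for $i\in I_t$, and $\lambda x_i$ outside the layers. Writing $c=c(x)$ and $c'=c(x')$,
$$\langle\tilde G(x)-\tilde G(x'),x-x'\rangle=\lambda\|x-x'\|^2+k\langle\tilde q(c)-\tilde q(c'),c-c'\rangle.$$
The last term is nonnegative, because every summand in (6) is monotone.

The summands with odd $t$ act on disjoint pairs of coordinates, as do those with even $t$. Hence $\tilde q$ is $14w$-Lipschitz. Since $\|c-c'\|\le\|x-x'\|/\sqrt k$ and each coordinate of $\tilde q$ is repeated $k$ times, $\tilde G$ is $(\lambda+14w)$-Lipschitz. Finally, $R\mathcal E\le L$ and (4) give $\lambda+14w\le L$. □

### C. Proof of Lemma 3

Abbreviate $c_t=c_t(x)$ and $q_t=q_t(c)$. The model cost of $i\in I_t$ is $\frac\lambda2x_i^2+s_ix_iq_t$. Deviating to $-s_i\operatorname{sign}(q_t)$ lowers it by at least $s_ix_iq_t+|q_t|-\lambda/2$. Summing over players and passing to the true costs gives
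$$\overline{\operatorname{gap}}(x)\ge\frac kn\sum_{t=1}^{2R}\big(c_tq_t+|q_t|\big)-\frac\lambda2-2\eta.$$
Three telescoping sums yield
$$\sum_tc_tq_t=-wc_1,\qquad\sum_{t\text{ even}}|q_t|\ge w|c_1|,\qquad\sum_{t<j,\ t\text{ odd}}|q_t|\ge w|1-c_j|.$$
Thus the sum over $t$ is at least $w|1-c_j|$. The claim follows from $kw/n\ge\mathcal E/840$ and
$$\frac\lambda2+2\eta\le\frac{\mathcal E}{4000}\le\frac14\cdot\frac{\mathcal E}{840}.$$ □

### D. Proof of Lemma 4

Call $x$ *$r$-balanced* if $|c_t(x)|\le\delta/2$ for all $r\le t\le2R$. Define $\mu^{(r)}$ by (7), keeping only the summands $t<r$ in (6). This function vanishes on the layers after $r$ and depends only on the signs in $I_1,\dots,I_r$.

Suppose that $x$ is $r$-balanced. Replacing $x_i$ by $\vartheta x_i$ changes any alignment by at most $1/k\le\delta/8$. Along each integral in (7), every pair $(c_t,c_{t+1})$ with $t\ge r$ therefore has norm at most $5\sqrt2\,\delta/8<\delta$. Its summand vanishes, and so
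$$\mu(x)=\mu^{(r)}(x)\quad\text{whenever $x$ is $r$-balanced.}\tag{9}$$

Condition on the random seed and all demand noise. Consider an auxiliary run in which round $r$ is answered using $\mu^{(r)}$ in place of $\mu$. Regard the output as a profile of round $R+1$. By induction, the profiles of round $r$ in this run depend only on the signs in layers before $r$. For each such profile $x$ and each $t\ge r$, Hoeffding's inequality gives
$$\mathbb P\big(|c_t(x)|>\delta/2\big)\le2e^{-k\delta^2/8}=2Q^{-5}.$$
There are at most $2R(RQ+1)\le4R^2Q\le Q^3$ such events, since $2R\le n\le Q$. With probability at least $1-2Q^{-2}\ge1-1/Q$, every profile of every round $r\le R+1$ is therefore $r$-balanced.

On this event, (9) and induction over rounds show that the true run coincides with the auxiliary run. Its output is $(R+1)$-balanced, and $\delta/2\le1/4$. □

### E. Proof of Theorem 1

By averaging in Lemma 4, there is a fixed $s$ for which the conclusion of that lemma holds with probability at least $1-1/Q$. Lemma 2 gives the stated regularity of this market. Its gradient map is continuous and monotone on the compact convex set $\mathcal X$, so an equilibrium exists [25].

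On the event of Lemma 4, Lemma 3 with $j=2R$ gives $\overline{\operatorname{gap}}(\hat x)\ge\mathcal E/1680$.

An equilibrium $x^*$ has zero gap, so Lemma 3 gives $c_j(x^*)\ge3/4$ for every even layer $j$. For each of the $\lceil R/2\rceil$ even layers after $R$, we thus have $c_j(x^*)-c_j(\hat x)\ge1/2$. By the Cauchy–Schwarz inequality, each of these layers contributes at least $k/4$ to $\|\hat x-x^*\|^2$. Hence
$$\|\hat x-x^*\|^2\ge\frac{Rk}8\ge\frac n{32}=\frac{\operatorname{diam}(\mathcal X)^2}{128}.$$ □

### F. Proof of Lemma 5

Let $N=\lfloor Q/4\rfloor$. The assumption $Q\ge20K_0n^2$ gives
$$N\ge K_0n,\qquad eN/n\ge\sqrt Q,\qquad2N+2n+1\le Q.$$
Deploy $0$, all $\pm\mathbf e_i$, and all $\pm\omega^j$ from Theorem 2.

Every response satisfies $\|\hat z(x)-a-Bx\|_\infty\le2\eta$. Thus $\hat b_{ii}=\frac12(\hat z_i(\mathbf e_i)-\hat z_i(-\mathbf e_i))$ is within $2\eta$ of $b_{ii}$. Part (a) follows by setting
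$$g_i(x)=(\lambda-\hat b_{ii})x_i-\hat z_i(x).$$

Choose any monotone $M_0$ with $\|M_0\|\le L$ and
$$\big\|M_0\omega^j-\tfrac12\big(g(\omega^j)-g(-\omega^j)\big)\big\|_\infty\le\nu\quad\text{for all }j.$$
These constraints are feasible because $A$ satisfies them. Each row $v$ of $M_0-A$ then obeys $|\langle v,\omega^j\rangle|\le2\nu$ for all $j$.

Theorem 2 and $\log(eN/n)\ge\frac12\log Q$ imply
$$\mathbb B_\infty\cap\sqrt{\log Q}\,\mathbb B_2\subseteq K\operatorname{conv}\{\pm\omega^j\}.$$
So $v/\rho$ lies in the polar of the left-hand side, which is $\operatorname{conv}\big(\mathbb B_1\cup\mathbb B_2/\sqrt{\log Q}\big)$. Hence $v$ is the sum of a vector of $\ell_1$ norm at most $\rho$ and a vector of Euclidean norm at most $\rho/\sqrt{\log Q}$. Collecting these vectors as rows gives $E^\circ$ and $U$. □

### G. Proof of Lemma 6

*Part (a).* Let $A^\circ=A+E^\circ\in\mathcal K$. In any attempt,
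$$g(x)-H(x)=(A-M)\Delta+e',\qquad\|e'\|_\infty\le2\nu.\tag{10}$$
We have $A-M=(A^\circ-P)+(E-E^\circ)$ and $\|\Delta\|_\infty\le2$. Therefore
$$g(x)-H(x)=(A^\circ-P)\Delta+e,\qquad\|e\|_\infty\le2\nu+4\rho=\tau.$$
If $\Delta=0$, then $p=0$ and the attempt is accepted, so step 4 is well defined.

Whenever $p_i\ne0$, the coordinate $(g(x)-H(x))_i$ has the sign of $p_i$ and magnitude $|p_i|+\tau$. It follows that $\langle p,(A^\circ-P)\Delta\rangle\ge\|p\|^2$. On a rejection,
$$\begin{aligned}\Big\|P+\frac{p\Delta^\top}{\|\Delta\|^2}-A^\circ\Big\|_F^2&=\|P-A^\circ\|_F^2-\frac{2\langle p,(A^\circ-P)\Delta\rangle-\|p\|^2}{\|\Delta\|^2}\\&\le\|P-A^\circ\|_F^2-\frac{\|p\|^2}{\|\Delta\|^2}<\|P-A^\circ\|_F^2-\gamma^{-2}.\end{aligned}$$
Projection onto $\mathcal K$ does not increase the distance to $A^\circ$. Since $\|M_0-A^\circ\|_F\le\Phi$, there are at most $\gamma^2\Phi^2$ rejections.

If $P=0$, then $M=0$, and (10) gives $|p_i|\le|(A\Delta)_i|$. Thus $\|p\|\le L\|\Delta\|$, and every attempt with $\gamma=1/L$ is accepted.

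*Part (b).* Consider an accepted attempt. Write $\hat g=H(x)+p$, and let $v^+$ be the new base point. Soft thresholding changes each coordinate by at most $\tau$, so $\|\hat g-G(x)\|_\infty\le\tau+\nu$.

The optimality conditions for the two proximal steps give
$$\begin{aligned}\gamma\big[\langle H(x),x-v^+\rangle+h(x)-h(v^+)\big]&\le\langle x-v,v^+-x\rangle,\\\gamma\big[\langle\hat g,v^+-y\rangle+h(v^+)-h(y)\big]&\le\langle v^+-v,y-v^+\rangle.\end{aligned}$$
Add these inequalities, add $\gamma\langle p,x-v^+\rangle$ to both sides, and expand the inner products on the right. The result is
$$\begin{aligned}\gamma\big[\langle\hat g,x-y\rangle+h(x)-h(y)\big]\le{}&\tfrac12\|y-v\|^2-\tfrac12\|y-v^+\|^2\\&+\gamma\langle p,x-v^+\rangle-\tfrac12\|\Delta\|^2-\tfrac12\|x-v^+\|^2.\end{aligned}$$
The second line is nonpositive because $\gamma\|p\|\le\|\Delta\|$. Rejections leave $v$ unchanged, so the first line telescopes over the stage. Replacing $\hat g$ by $G(x)$ bounds the left-hand side of (8) by
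$$\frac{\|y-u_{j-1}\|^2}{2\gamma T}+\frac{\tau+\nu}T\sum_t\|x^t-y\|_1.$$
Now use $\|y-u_{j-1}\|^2\le2\|y-u_{j-1}\|_1$ and the triangle inequality. □

### H. Proof of Theorem 3

*At most four rounds.* Let $\hat x$ solve the variational inequality on $\mathcal X$ for $\hat G(x)=g(0)+M_0x$. Then $\hat G_i(\hat x)(\hat x_i-y_i)\le0$ for all $i$ and all $|y_i|\le1$. By (3),
$$\operatorname{gap}_i(\hat x)\le2\eta+2\nu+2\big|((M_0-A)\hat x)_i\big|.$$
By Lemma 5, each absolute value is at most $\rho+\Phi$. Their average is also at most $\|M_0-A\|\le2L$. The mean gap is thus $O(\eta+\mathcal E(1,Q))$. This proves (a) for $R\le4$, since then $\mathcal E(1,Q)\le8\mathcal E(R,Q)$.

*Choice of parameters.* Take $J=1$ for (a) and $J=1+\lceil\log_2n\rceil$ for (b). For $R\ge4J+1$, set
$$T=\Big\lfloor\frac{R-1}{4J}\Big\rfloor\ge\frac R{8J},\qquad\gamma=\max\Big\{\frac1L,\frac{\sqrt{JT}}\Phi\Big\}.$$
Start Algorithm 1 from $P=0$ if the first term attains the maximum, and from $P=M_0$ otherwise. By Lemma 6(a), there are at most $JT$ rejections. The total number of rounds is at most $1+4JT\le R$. Moreover,
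$$\frac1{\gamma T}\le\min\Big\{\frac{8JL}R,\frac{8^{3/2}J\Phi}{R^{3/2}}\Big\},\qquad\text{so}\qquad\sigma=O(\eta+J\mathcal E).\tag{11}$$

*Mean gap.* Since $A$ is monotone, the function $x\mapsto\langle G(x),x-y\rangle+h_{j-1}(x)$ is convex. Also $\|u_j-u_{j-1}\|_1\le d_j$. Jensen's inequality and (8) give, for all $y\in\mathcal X$,
$$\langle G(u_j),u_j-y\rangle+h_{j-1}(u_j)-h_{j-1}(y)\le\sigma\|y-u_j\|_1+2\sigma d_j.\tag{12}$$
For $j=1$ we have $h_0=0$ and $d_1\le n$, so the right-hand side is at most $4\sigma n$. Maximizing over $y$ and summing (3) gives $\overline{\operatorname{gap}}(u_1)\le2\eta+4\sigma$. With (11), this proves (a).

*Individual gaps.* We claim that $d_{j+1}\le d_j/2$. Let $x^t$ be an accepted point of stage $j+1$. By monotonicity of $G$, the definition of $h_j$, and (12) with $y=x^t$,
$$\begin{aligned}&\langle G(x^t),x^t-u_j\rangle+h_j(x^t)-h_j(u_j)\\&\quad\ge\langle G(u_j),x^t-u_j\rangle+h_{j-1}(x^t)-h_{j-1}(u_j)+6\sigma\|x^t-u_j\|_1\\&\quad\ge5\sigma\|x^t-u_j\|_1-2\sigma d_j.\end{aligned}$$
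Average over $t$ and apply (8) for stage $j+1$ with $y=u_j$. This gives $5\sigma d_{j+1}-2\sigma d_j\le\sigma d_{j+1}$, which proves the claim. Hence $d_J\le2^{1-J}n\le1$.

Now apply (12) with $j=J$ and with $y$ differing from $u_J$ only in coordinate $i$. Then $\|y-u_J\|_1\le2$, and $h_{J-1}$ is $6\sigma(J-1)$-Lipschitz in $\ell_1$. Therefore
$$G_i(u_J)\big((u_J)_i-y_i\big)\le4\sigma+12\sigma(J-1)\le12\sigma J.$$
Part (b) follows from (3) and (11). □

### I. Proof of Corollary 1

Let $R_*$ be the minimum in the statement, and regard (2) as a function of real $R>0$. Then $\mathcal E(R_*,Q)=\epsilon$, and $\mathcal E(tR,Q)\le\mathcal E(R,Q)/t$ for $t\ge1$. Take $C_1=2C$, with $C$ from Theorem 3.

If $R\ge\max\{1,2CR_*\}$, Theorem 3(a) gives mean gap at most $\epsilon$.

If $1\le R\le10^{-4}R_*$, then $\mathcal E(R,Q)\ge10^4\epsilon\ge10^4\max\{\eta,\lambda\}$. Theorem 1 gives a market on which the mean gap exceeds $\epsilon$ with probability at least $1-1/Q>1/3$. Exact means are an admissible form of accurate feedback, so both conclusions apply to both feedback models. □
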